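# Robust Exact Differentiation of Infinite Order in Predefined Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of all derivatives of a signal at once. The signal is assumed to have a bounded image under a differential operator of infinite order, whose real zeros $-\lambda_k$ tend to $-\infty$. Robust exact differentiation within a fixed time is shown to be possible if and only if the reciprocals of the positive $\lambda_k$ are summable. In that case, any convergence time bound can be assigned with a time-invariant, infinite-dimensional differentiator whose correction term is a memoryless function of the scalar output error. Two applications are given. For arbitrary known bounds on the derivatives of order two and higher, a single differentiator yields every derivative exactly after the assigned time, and with error $O(N^{1-\varepsilon})$ for every $\varepsilon>0$ under noise of small amplitude $N$. For the one-dimensional heat equation, the temperature profile is reconstructed exactly in predefined time from a measurement at the insulated end, although only a bound on the heat flux at the other end is known.

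## 1 Introduction

Sliding-mode differentiators recover the derivatives of a measured signal exactly after a finite transient, and they tolerate small noise (Levant, 1998, 2003). They are structured like a Luenberger observer: a copy of the signal model is corrected by memoryless functions of the output error. If the estimates are to be used for feedback, the length of the transient must be known in advance. This has led to differentiators whose convergence time is bounded independently of the initial error (Cruz-Zavala et al., 2011; Angulo et al., 2013).

For the first derivative, Seeber et al. (2021) show how to assign such a bound. Their correction terms derive from one generating function $\Phi$, and the integral of $1/\Phi$ governs the convergence time. They name higher derivatives as a direction for further work. Every finite order has since been covered, by Moreno (2022) with time-invariant corrections and by Aldana-López et al. (2021) with time-varying gains. Without the restriction to an observer structure, Seeber and Haimovich (2026) attain the least worst-case error of an exact differentiator at every finite order.

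Two natural problems lie outside this finite-order theory. The first concerns smooth signals. A differentiator of order $n$ guarantees an error of order $N^{1-i/(n+1)}$ in the $i$-th derivative under noise of amplitude $N$, and provides no estimate for $i>n$. The second concerns diffusion. The temperature at one end of a rod has infinite relative degree with respect to the heat flux at the other end, and the temperature profile depends on all of its derivatives (Laroche et al., 2000).

Finite-time results for infinite-dimensional systems have been obtained with time-varying gains (Coron and Nguyen, 2017; Steeves et al., 2019), with integrals over a window of past data (Friedrich et al., 2024), and with nonlinear state feedback (Polyakov et al., 2018; Labbadi et al., 2026). A time-invariant, memoryless output injection that is exact in fixed time for the rod does not appear to be known. Moreno's gains do not pass to the limit directly, because they are selected backwards from the last state equation, and at infinite order there is no last equation.

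The present paper constructs such injections. Theorem 4.5 shows that the Müntz condition $\sum_{\lambda_k>0}1/\lambda_k<\infty$ is necessary for any causal differentiator, and sufficient for a memoryless injection with an explicit, assignable convergence time bound. Theorems 5.1 and 5.2 apply this to the two problems above. The main step represents the error as a signed mass that travels down an infinite chain of sites, and shows that the injection removes this mass at a fixed average rate.

Several ingredients are borrowed. The use of one generating function follows Seeber et al. (2021). The separate treatment of small and large errors follows Andrieu et al. (2008), and the large-error part perturbs a linear observer in the spirit of Angulo et al. (2013). Emptying one site after another resembles step-by-step observers (Floquet and Barbot, 2007). The infinite-order operators are those of Hirschman and Widder (1955), and chains entered from infinity are familiar from Kingman (1982). Necessity is a classical Müntz argument; the role of that condition in parabolic control goes back to Fattorini and Russell (1971).

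Sections 2 and 3 introduce the problem and the differentiator. Section 4 gives the design and the main theorem, and Section 5 gives the applications. Sections 6 and 7 analyze the error and its convergence time. Section 8 concludes, and Section 9 collects the technical proofs.

**Notation:** $D=\mathrm d/\mathrm dt$, and $s$ is the Laplace variable. For a proper transfer function $G$, the impulse response of $G-G(\infty)$ is written $[G]$, and

$$(G*g)(t)=G(\infty)g(t)+\int_0^t[G](t-t')g(t')\,\mathrm dt',\qquad \|G\|_1=|G(\infty)|+\int_0^\infty|[G]|.$$

The transfer function $E_\mu=\mu/(s+\mu)$ has the exponential probability density of rate $\mu$ as its impulse response. Convergence in $C^\infty$ means locally uniform convergence of all derivatives. Finally, $x_+=\max\{x,0\}$, and $\mathbf 1$ denotes an indicator.

## 2 Problem Statement

Let $\lambda_1\le\lambda_2\le\dots$ be real numbers tending to infinity, and put

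$$P_n(s)=\prod_{k\le n}\frac{s+\lambda_k}{\max\{\lambda_k,1\}}.$$

For $L\ge0$, let $\mathcal F_L$ consist of all continuous $f:\mathbb R_{\ge0}\to\mathbb R$ that are smooth on $\mathbb R_{>0}$ and satisfy

$$\limsup_{n\to\infty}\ \sup_{t\in I}|P_n(D)f(t)|\le L\quad\text{for every compact }I\subset\mathbb R_{>0}.\tag{1}$$

This is an infinite-order counterpart of $|\ddot f|\le L$. It does not bound the initial data, since $\mathcal F_0$ contains the kernel of every $P_n(D)$.

The measurement is $u=f+\eta$, where $\eta$ is measurable and $|\eta|\le N$. The bound $N$ is not known to the differentiator. For a given $T>0$ and a causal differentiator with outputs $y_0,y_1,\dots$, let $\mathcal E_i(N)$ be the supremum of $|y_i(t)-f^{(i)}(t)|$ over all $t\ge T$, all $f\in\mathcal F_L$, all such $\eta$, and all initial states and solutions of the differentiator.

**Problem 1.** Given $L\ge0$ and $T>0$, construct a causal differentiator such that $\mathcal E_i(0)=0$ and $\lim_{N\to0}\mathcal E_i(N)=0$ for every $i\ge0$.

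## 3 Differentiator Structure

The state of the differentiator at time $t$ is a function $Y_t(\tau)$, $\tau\ge0$, which serves as a prediction of $f(t+\tau)$. The generating function therefore takes values in a function space.

**Definition 3.1 (Differentiator Generating Function).** A map $\Phi:\mathbb R\setminus\{0\}\to C^\infty(\mathbb R_{\ge0})$ is a differentiator generating function (DGF) if

1. $\Phi$ is odd and continuous;
2. for each $e\ne0$ there is an $n$ with $P_n(D)\Phi(e)=0$;
3. the limit $\Phi(0^+)$ exists and vanishes at $\tau=0$ together with all its derivatives.

Following Filippov (1988), set $\Phi(0)=\{h\Phi(0^+):|h|\le1\}$. The differentiator is

$$\partial_tY\in\partial_\tau Y+\Phi(e),\qquad e(t)=u(t)-Y_t(0),\qquad y_i(t)=Y_t^{(i)}(0),\tag{2}$$

with an arbitrary initial state $Y_0\in\mathcal F_0$. A *solution* consists of a locally bounded measurable $e$ and a measurable selection $\phi_t\in\Phi(e(t))$ such that $e(t)=u(t)-Y_t(0)$ for all $t$, where

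$$Y_t(\tau)=Y_0(t+\tau)+\int_0^t\phi_{t'}(t-t'+\tau)\,\mathrm dt'.\tag{3}$$

Uniqueness is not claimed; all estimates hold for every solution.

For almost every $t>0$, the outputs obey

$$\dot y_i=y_{i+1}+\nu_i(u-y_0),\qquad i=0,1,2,\dots,$$

with $\nu_i(e)=\Phi(e)^{(i)}(0)$. This is the usual form of a sliding-mode differentiator, with no last equation. Every $\nu_i$ is continuous by item 3, although $\Phi$ itself jumps at zero whenever $\Phi(0^+)\neq0$.

## 4 Design Procedure

### 4.1 A Necessary Condition

The design assumes the Müntz condition

$$\sum_{\lambda_k>0}\frac1{\lambda_k}<\infty.\tag{4}$$

The next proposition, proven in Section 7.4, shows that it cannot be dropped.

**Proposition 4.1.** If (4) fails, every causal differentiator has $\mathcal E_1(N)=\infty$ for all $L\ge0$, $T>0$ and $N>0$.

### 4.2 Design of the Differentiator Generating Function

*Intermediate errors.* Choose $\gamma>0$ with $\gamma\ge100L$. Choose $\Lambda\ge\max\{1,\lambda_1\}$ so large that $\bar\lambda_k=\max\{\lambda_k,\Lambda\}$ satisfies

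$$\theta:=\sum_k\frac1{\bar\lambda_k}\le\frac{\min\{T,1\}}{215}.\tag{5}$$

This is possible by (4). Define

$$\chi=\prod_k\frac{s+\bar\lambda_k}{s+\lambda_k},\qquad A=\prod_k\frac{\bar\lambda_k}{\max\{\lambda_k,1\}}\ge1,\qquad K_k=\prod_{i\le k}E_{\bar\lambda_i}.$$

The first two products have finitely many nontrivial factors. The linear injection $e[\chi]$ moves the error poles from $-\lambda_k$ to $-\bar\lambda_k$.

*Small errors.* As the error decreases, the poles are moved further, one at a time, and each is moved infinitely often. The order of the moves is fixed as follows.

**Definition 4.2 (Admissible Schedule).** Let $n_1<n_2<\dots$ be positive integers that are not cubes, and let $\sigma_1<\sigma_2<\dots$ enumerate the distinct numbers $n_k^{3^r}$, $k\ge1$, $r\ge0$. The schedule is admissible if

$$n_1\ge\max\{1000,1/\theta\},\qquad n_k^{10}\ge\bar\lambda_k,\qquad\sigma_{j+1}\le\sigma_j^{1.1}\quad\text{for all }j,k.$$

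Admissible schedules exist. Take a non-cube $n_1\ge\max\{1000,1/\theta,\bar\lambda_{25}\}$, and for $k<25$ let $n_{k+1}$ be the largest non-cube not exceeding $n_k^{1.1}$. Then $n_{25}\ge n_1^3$, so these 25 numbers and their repeated cubes already ensure the last condition. The remaining $n_k$ may be any increasing non-cubes with $n_k^{10}\ge\bar\lambda_k$.

Stage $j$ moves a pole from $-\mu_j$ to $-\omega_j$, where

$$\omega_j=\sigma_j^{30},\qquad\mu_j=\begin{cases}\bar\lambda_k&\text{if }\sigma_j=n_k,\\ \sigma_j^{10}&\text{if }\sigma_j\text{ is a cube.}\end{cases}$$

Thus $1\le\mu_j\le\sigma_j^{10}$, and the pole $-\omega_j$ is moved again at the stage labeled $\sigma_j^3$. Put

$$\rho_j=\prod_{i<j}\frac{1+s/\omega_i}{1+s/\mu_i},\qquad a_j=\rho_j(\infty)=\prod_{i<j}\frac{\mu_i}{\omega_i},\qquad\vartheta_j=\sum_{i\ge j}\frac1{\mu_i},$$

as well as $\rho_\infty=\prod_kE_{\bar\lambda_k}$ and $a_\infty=0$. Note that $\vartheta_1\le\theta+1/n_1\le2\theta$.

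Let $k_j$ be the number of $n_k<\sigma_j$, and let $I_j=\{i<j:\sigma_i^3\ge\sigma_j\}$. Each such $n_k$ contributes exactly one element to $I_j$. Cancelling common factors, and using $\omega_i/\mu_i\ge\sigma_i^{20}$, gives

$$\rho_j=K_{k_j}\prod_{i\in I_j}(1+s/\omega_i),\qquad\ln(1/a_j)\ge6k_j\ln\sigma_j.\tag{6}$$

In particular, $\rho_j\to\rho_\infty$, and $a_j^\varepsilon\sigma_j^p\to0$ for all $\varepsilon,p>0$.

*Large errors.* Let $b=20\Lambda\theta\ge20$ and

$$G_\alpha=\prod_k\frac{s+\max\{\bar\lambda_k,\alpha\}}{s+\bar\lambda_k}.$$

For $r\ge b$, define $\alpha(r)\ge\Lambda$ by $G_{\alpha(r)}(0)=(r/b)^{1/16}$, and set $\alpha(r)=\Lambda$ for $r<b$. Since $\mathrm dr/r=16\,\#\{k:\bar\lambda_k<\alpha\}\,\mathrm d\alpha/\alpha$,

$$\int_b^\infty\frac{\mathrm dr}{r\,\alpha(r)}=16\,\theta.\tag{7}$$

This is the counterpart of the integral of $1/\Phi$ in Seeber et al. (2021).

*The DGF.* Let the transfer function $\Psi_e$ be odd in $e$, affine in $e$ on every interval $[a_{j+1},a_j]$, and given by

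$$\Psi_{a_j}=\rho_j,\qquad\Psi_e=e\,G_{\alpha(e)}\quad(e\ge1).$$

At $e=0$, $\Psi_0$ stands for $h\rho_\infty$ with $|h|\le1$. Then $\Psi_e(\infty)=e$, and $\Psi_e=e$ for $1\le|e|\le b$. The proposed DGF is

$$\Phi(\gamma e)=\gamma\,[\chi\Psi_e].\tag{8}$$

**Lemma 4.3.** The map (8) is a DGF. For every $f\in\mathcal F_L$, every bounded measurable $\eta$ and every $Y_0\in\mathcal F_0$, system (2) has a solution on $\mathbb R_{\ge0}$.

This lemma and all later ones are proven in Section 9.

### 4.3 Predefined Convergence Time

The following estimate is proven in Section 7.3.

**Proposition 4.4 (Error Bound).** Assume (4) and use the DGF (8). For every $i\ge0$ and $\varepsilon\in(0,1)$ there is a constant $C_{i,\varepsilon}$, which otherwise depends only on the design, with the following property. If integers $1\le m<l$ and the noise bound satisfy

$$7\mu_m\vartheta_l\le1,\qquad N\le\frac{\gamma\,2^{-l}a_l}{100\,\|\chi^{-1}\|_1},\tag{9}$$

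then every solution satisfies $|y_i(t)-f^{(i)}(t)|\le C_{i,\varepsilon}\,a_m^{1-\varepsilon}$ for all $t\ge215\theta$.

**Theorem 4.5 (Main Result).** Let $(\lambda_k)$ be a nondecreasing real sequence tending to infinity, and let $L\ge0$ and $T>0$. The following are equivalent:

- (a) the Müntz condition (4) holds;
- (b) Problem 1 has a solution;
- (c) Problem 1 is solved by the differentiator (2) with some DGF.

Under (a), the DGF (8) solves the problem. Without noise, all derivatives are then exact from the time

$$215\sum_k\frac1{\max\{\lambda_k,\Lambda\}}\le T$$

onward, for every $f\in\mathcal F_L$ and every initial state $Y_0\in\mathcal F_0$.

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Proposition 4.1. Assume (a). Solutions exist by Lemma 4.3. Since $\vartheta_l\to0$, every $m$ admits an $l$ such that (9) holds for all sufficiently small $N\ge0$. Proposition 4.4 and $a_m\to0$ give (c) and the time bound. ∎

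**Remark 4.6.** The constants and exponents are chosen to keep the proof short. They are not intended as a practical tuning.

## 5 Design Examples

### 5.1 Signals with Arbitrary Derivative Bounds

**Theorem 5.1.** Let $T>0$ and nonnegative numbers $B_2,B_3,\dots$ be given. There are a differentiator (2), a number $N_0>0$ and constants $C_{i,\varepsilon}$ such that

$$|y_i(t)-f^{(i)}(t)|\le C_{i,\varepsilon}N^{1-\varepsilon}\qquad(t\ge T)$$

for all $i\ge0$, $\varepsilon\in(0,1)$ and $N\in[0,N_0]$, and for every smooth $f$ with $|f^{(k)}|\le B_k$ for all $k\ge2$. The values $f(0)$, $\dot f(0)$ and the initial state are arbitrary.

**Proof.** Let $\lambda_1=\lambda_2=0$ and $\lambda_k=\ell_k^{10}$ for $k\ge3$. Here the $\ell_k\ge4^k\max\{1,B_2,\dots,B_k\}$ are increasing non-cubes, chosen with $\log_3\ln\ell_k$ within $1/k$ of $k\sqrt2$ modulo one. The sequence $\log_3\ln\ell_k$ is thus equidistributed modulo one. For $n\ge3$,

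$$|P_n(D)f-P_{n-1}(D)f|=\lambda_n^{-1}|DP_{n-1}(D)f|\le2^{-n},$$

so $f\in\mathcal F_L$ with $L=B_2+1$.

For $k\ge25$, let $n_{k+1}$ be the larger of $\ell_{k+1}$ and the first non-cube after $n_k$. Then $n_k=\ell_k$ and $\mu_j=\sigma_j^{10}$ for large $k$ and $j$. Only $O(\ln\sigma_l)$ labels lie in $[\sigma_l,\sigma_l^3)$, so $\vartheta_l=O(\sigma_l^{-10}\ln\sigma_l)$.

Let $l$ be the largest index satisfying the noise condition in (9), and let $N\to0$. By (6) and $l=o(\ln(1/a_l))$, one has $a_l=N^{1-o(1)}$. Fix a small $\delta>0$, and let $m$ be the last index with $\sigma_m\le\sigma_l^{1-\delta}$. Then $7\mu_m\vartheta_l\le1$ eventually.

The labels strictly between $\sigma_m$ and $\sigma_l$ stem from distinct $n_k$ with $k\le k_l$. For these, $\log_3\ln n_k$ lies in an interval of length $2\delta$ modulo one. Equidistribution, which is uniform over intervals, gives $l-m\le3\delta k_l$ eventually. By (6),

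$$\ln(a_m/a_l)\le30(l-m)\ln\sigma_l\le15\delta\ln(1/a_l).$$

Hence $a_m\le N^{1-16\delta}$ for small $N$, and Proposition 4.4 gives the estimate for these $N$. Finally, let $N_0$ be the noise threshold in (9) for one fixed admissible pair $(m,l)$. The errors are bounded for $N\le N_0$, so enlarging the constants covers that whole range. ∎

The exponent cannot be raised to one if all $B_k$ are positive and $B_k^{1/k}\to\infty$. For any $\Omega$, the signals $\pm N\sin\Omega(t-T)$ are then admissible for small $N$, and noise can hide them. This forces an error of at least $\Omega N$ in $\dot f(T)$.

### 5.2 Heat Equation with Unknown Boundary Flux

Consider

$$z_t=z_{xx}\quad(0<x<1),\qquad z_x(t,0)=0,\qquad z_x(t,1)=\psi(t),\qquad f(t)=z(t,0),$$

with an unknown measurable flux satisfying $|\psi|\le L$. Take $\lambda_k=(k-1)^2\pi^2$, and continue the schedule beyond $n_{25}$ with consecutive non-cubes.

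For $e\ne0$, the DGF (8) is a finite sum $\Phi(e)(\tau)=\sum_kg_k(e)\mathrm e^{-\lambda_k\tau}$. Put $g_k(0)=0$ and $e=u-\hat z(t,0)$, and consider mild solutions of

$$\begin{gathered}\hat z_t=\hat z_{xx}+\sum_kg_k(e)\cos((k-1)\pi x),\qquad\hat z_x(t,0)=0,\\ \hat z_x(t,1)\in\begin{cases}\{0\}&e\ne0,\\ [-\gamma A,\gamma A]&e=0.\end{cases}\end{gathered}\tag{10}$$

The boundary term is the convexification at $e=0$, because $\Phi(0^+)$ is the response to a heat pulse of size $\gamma A$ at $x=1$.

**Theorem 5.2.** For all continuous initial profiles of $z$ and $\hat z$, the observer (10) has a solution. Without noise, every solution satisfies $\hat z(t,\cdot)=z(t,\cdot)$ for all $t\ge T$. For small $N>0$ and $t\ge T$, all cosine coefficients of $z(t,\cdot)-\hat z(t,\cdot)$ are bounded by

$$C\,\frac{\ln\ln(1/N)}{\ln(1/N)},$$

where $C$ depends only on the design.

The proof is given in Section 9.6.

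## 6 Error Dynamics

### 6.1 Normalized Error

Dividing all signals by $\gamma$, assume from now on that $\gamma=1$ and $L\le0.01$. Put

$$d=f-Y_0\in\mathcal F_L,\qquad\bar d=\chi^{-1}*d,\qquad\bar\eta=\chi^{-1}*\eta,\qquad\bar N=\|\chi^{-1}\|_1N.$$

By (3) and (8), the error equation is equivalent to

$$e(t)+\int_0^t[\Psi_{e(t')}](t-t')\,\mathrm dt'=\bar d(t)+\bar\eta(t).\tag{11}$$

**Lemma 6.1.** Let $t_0=\theta/2$. There are a measurable $w$ with $|w|\le0.01$, vanishing on $[0,t_0)$, and an absolutely summable sequence $(p_k)$ such that

$$\bar d(t)=(\rho_\infty*w)(t)+\sum_kp_k[K_k](t-t_0)\qquad(t\ge t_0).$$

On compact subsets of $[t_0,\infty)$, $w$ is a weak\* limit point of $A^{-1}P_n(D)d$.

Define the normalized prediction error $X_t=X_t^{\rm in}+X_t^{\rm out}$ by

$$\begin{aligned}X_t^{\rm in}(\tau)&=\int_0^t\big(w(t')[\rho_\infty]-\mathbf 1_{|e(t')|\le1}[\Psi_{e(t')}]\big)(t-t'+\tau)\,\mathrm dt',\\ X_t^{\rm out}(\tau)&=(\bar d-\rho_\infty*w)(t+\tau)-\int_0^te(t')[G_{\alpha(|e(t')|)}](t-t'+\tau)\,\mathrm dt'.\end{aligned}$$

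Then (11) reads $e(t)=X_t(0)+\bar\eta(t)$.

To relate $X_t$ to the differentiation errors, consider the function

$$d+(\eta-e)\mathbf 1_{[0,t]}-\int_0^{\min\{\cdot,t\}}\phi_{t'}(\cdot-t')\,\mathrm dt'.$$

It vanishes on $[0,t]$ and equals $f(t+\tau)-Y_t(\tau)$ at $t+\tau$ for $\tau>0$. Applying $\chi^{-1}$ to it shows that

$$f(t+\cdot)-Y_t=\chi*\big(X_t+\zeta_t+\rho_\infty*w(t+\cdot)\big),\qquad\zeta_t=\int_0^t\eta(t')[\chi^{-1}](t-t'+\cdot)\,\mathrm dt'.\tag{12}$$

Each derivative of $\zeta_t$ is $O(N)$ uniformly in $t$, and all derivatives of $[\rho_\infty]$ vanish at zero by Lemma 6.2 below. Hence

$$|f^{(i)}(t)-y_i(t)|\le C_i\Big(N+\max_{p\le i}|X_t^{(p)}(0)|\Big).\tag{13}$$

### 6.2 Transport Representation

Let $\epsilon_j=\mu_j/\omega_j$ and $\beta_j=\rho_jE_{\mu_j}=\rho_{j+1}E_{\omega_j}$. The $i$-th factor of $\rho_j$ equals $\epsilon_i+(1-\epsilon_i)E_{\mu_i}$, which has the following interpretation.

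A particle *emitted* from $j\in\{1,2,\dots,\infty\}$ passes the sites $i<j$ in decreasing order. Independently at each site, it skips the site with probability $\epsilon_i$, and otherwise waits there for an exponential time of rate $\mu_i$. Its exit time has Laplace transform $\rho_j$, and is finite even for $j=\infty$ because $\vartheta_1<\infty$. For a particle *waiting* at $j$, the transform is $\beta_j$.

**Lemma 6.2.** The values $[\beta_j](0)=a_j\mu_j$ decrease in $j$, and

$$|[\beta_j]^{(i)}(0)|\le a_j\sigma_j^{41(i+1)}.$$

For each $i$, the functions $[\beta_j]^{(i)}$ and $[\rho_j]^{(i)}$ are bounded uniformly in $j$. Moreover, $[\rho_j]\to[\rho_\infty]$ in $C^\infty$, and $[\rho_\infty]$ vanishes at zero together with all its derivatives.

An expansion $Z=\sum_jc_j[\beta_j]$ is called a *representation* of $Z$, and $\sum_j|c_j|$ is its *mass*. Suppose that

$$Z_t=Z_{t_*}(t-t_*+\cdot)+\int_{t_*}^t\sum_{j\le\infty}q_j(t')[\rho_j](t-t'+\cdot)\,\mathrm dt'\tag{14}$$

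and that $Z_{t_*}$ has a representation. Place its coefficients on the sites, and emit signed mass from $j$ at the rate $q_j$. By the Markov property, the expected signed amounts $c_j(t)$ on the sites represent $Z_t$. They satisfy the forward equations

$$\dot c_i=-\mu_ic_i+(1-\epsilon_i)\sum_{i<j<\infty}\frac{a_j}{a_{i+1}}(\mu_jc_j+q_j).\tag{15}$$

Replacing the initial values and the $q_j$ by their moduli gives a nonnegative system that dominates $|c_j|$. Two consequences are used below.

- **(T1)** After a time $\tau$, at most a fraction $S_j(\tau)$ of any inserted mass is on the sites $i\ge j$. Here $S_j$ is the survival function of a sum of independent exponential times with rates $\mu_i$, $i\ge j$. It is nonincreasing, has integral $\vartheta_j$, and satisfies $S_j(\tau)\le\min\{1,\vartheta_j/\tau\}$.
- **(T2)** Put $v_m=\sum_{j>m}a_j\mu_jc_j/a_{m+1}$. Conservation of mass in the dominating system, restarted at any time, gives in integrated form

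$$\frac{\mathrm d}{\mathrm dt}\sum_{j>m}|c_j|\le-|v_m|+\sum_{m<j\le\infty}\Big(1-\frac{a_j}{a_{m+1}}\Big)|q_j|.$$

Representations are not unique. The next lemma provides the changes of representation that are needed.

**Lemma 6.3.**

1. If $i\in I_j$, then $[\rho_jE_{\omega_i}]$ has a representation of mass at most $\exp(\sigma_i^4/4)$, supported on the sites $j'\ge j$ with $\sigma_{j'}\le\sigma_i^3$.
2. For every $k$, $[K_k](\theta+\cdot)$ has a representation of mass at most $2$.

## 7 Global Convergence Time

### 7.1 Large Errors

For $r\ge b$ and $\alpha=\alpha(r)$, let $K_k^\alpha=\prod_{i\le k}E_{\max\{\bar\lambda_i,\alpha\}}$ and

$$\|F\|_{(r)}=\inf\Big\{\sum_k|p_k|\,K_k^\alpha(-\alpha/2):F=\sum_kp_k[K_k^\alpha]\Big\}.$$

**Lemma 7.1.** Let $b\le r'\le r$, $\alpha=\alpha(r)$ and $\alpha'=\alpha(r')$. Then:

1. $|F(0)|\le\frac\alpha2\|F\|_{(r)}$ and $\|F(\tau+\cdot)\|_{(r)}\le\mathrm e^{-\alpha\tau/2}\|F\|_{(r)}$.
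2. $\|[G_{\alpha'}/G_\alpha]\|_{(r)}\le r/(8r')$.
3. $\|(G_\alpha/G_{\alpha'})*F\|_{(r')}\le(r/r')^{1/8}\|F\|_{(r)}$.
4. If $F=\sum_kp_k[K_k]$ with $\sum_k|p_k|<\infty$, then $\|G_\alpha^{-1}*F\|_{(r)}\le r\,\mathrm e^{o(\alpha)}$ as $r\to\infty$.

**Proposition 7.2.** Let $\bar N\le0.01$. Then $|e(t)|\le b$ for $t\ge141\theta$, and $X_{142\theta}^{\rm out}$ has a representation of mass at most $40\theta$.

**Proof.** By (T1), $X_t^{\rm in}$ has mass at most $1.01\vartheta_1\le2.02\theta$. Since $[\beta_j](0)\le\Lambda$, the continuous function $x(t)=X_t^{\rm out}(0)$ satisfies

$$|e-x|\le2.02\Lambda\theta+0.01\le b/8.$$

Fix $r\ge b$, and put $F_t=G_\alpha^{-1}*X_t^{\rm out}$ and $V_r=\frac\alpha2\|F_t\|_{(r)}$, so that $V_r\ge|x|$. The identity $H*X'=(H*X)'-X(0)[H]$ shows that, in the mild sense,

$$\partial_tF=\partial_\tau F+(e-x)[G_\alpha^{-1}]-e\,[G_{\alpha(|e|)}/G_\alpha].$$

While $|e|\le r$, item 2 of Lemma 7.1 bounds the norm of the forcing by $r/64+r/8\le r/7$. By item 1,

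$$V_r(t)\le\frac r7+\mathrm e^{-\alpha(t-t_*)/2}\Big(V_r(t_*)-\frac r7\Big)\tag{16}$$

on every interval $[t_*,t]\subset[t_0,\infty)$ where $|e|\le r$.

The inequality $V_r\le r/2$ implies $|e|\le5r/8$. By (16) and the continuity of $x$, it therefore persists once it holds. After a further time $6/\alpha(r)$ one has $V_r<r/6$, and item 3 gives $V_{r/2}<r/4$ if $r\ge2b$.

To start this iteration, note that $e$ is bounded on $[0,\theta]$. The integral in $X_{t_0}^{\rm out}$ thus lies in the span of finitely many $[K_k]$, so item 4 applies to $X_{t_0}^{\rm out}$ by Lemma 6.1. Using (16) on $[\theta/2,\theta]$ gives $V_r(\theta)\le r/2$ for all sufficiently large $r$.

Take such an $r$ of the form $2^nb$. By (7), the iteration reaches $V_b<b/2$ within the time

$$\sum_{i\ge1}\frac6{\alpha(2^ib)}\le\frac{96\,\theta}{\ln2}\le140\theta.$$

From then on $|e|\le b$, and $X_t^{\rm out}$ evolves by shifts alone. It is a combination of the $[K_k]$ whose coefficients have absolute sum at most $b/\Lambda=20\theta$. Item 2 of Lemma 6.3 completes the proof. ∎

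### 7.2 Small Errors

Fix $l\ge2$ with $\bar N\le2^{-l}a_l/100$. The noise is treated as an emission from site $l$. Put $\delta_j=\rho_j^{-1}*\bar\eta$. Since $\|\rho_j^{-1}\|_1\le2^{j-1}/a_j$, one has $|\delta_l|\le0.01$. Define

$$X_t^\eta=\int_0^t\delta_l(t')[\rho_l](t-t'+\cdot)\,\mathrm dt',\qquad Z_t=X_t+X_t^\eta.$$

Then $\bar\eta=\rho_l*\delta_l$ yields

$$e(t)=Z_t(0)+a_l\delta_l(t).\tag{17}$$

**Proposition 7.3.** For every $t\ge215\theta$, $Z_t$ has a representation of mass at most $6\vartheta_l$. If $m_0<l$ and $7\mu_{m_0}\vartheta_l\le1$, its coefficients vanish for $j<m_0$.

The proof follows the first occupied site. The mass decreases at a fixed rate unless both that site's content and the flow into it are small. In the exceptional case, the site can be emptied in negligible time.

**Proof.** For $t\ge142\theta$ one has $|e|\le b$, and hence $\Psi_{e(t)}=\sum_{j\le\infty}h_j(t)\rho_j$. The weights $h_j$ have a common sign and satisfy

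$$\sum_ja_jh_j=e,\qquad\sum_{j\ge2}|h_j|\le1.$$

Therefore $Z_t$ has the form (14) with $t_*=142\theta$ and

$$q_j=-h_j+\mathbf 1_{j=l}\,\delta_l+\mathbf 1_{j=\infty}\,w.$$

Emission from site 1 has no effect, and the remaining rates have absolute sum at most $1.02$. The initial mass is at most $40\theta+1.02\vartheta_1\le43\theta$. Denote the current mass by $M(t)$.

From time $185\theta$ on, define an integer $m\in\{1,\dots,l\}$, called the *front*, which starts at $1$. It is a device of the proof and not a state of the differentiator. With $\xi=\omega_mc_m$ and $\kappa_m=\sigma_m^{-26}$, it moves by two rules.

- *Advance.* If $m<l$, no advance is running, and $\max\{|v_m|,|\xi+v_m|\}\le0.7$, an advance of duration $\kappa_m$ starts. At its end, the term $c_m[\beta_m]=c_m[\rho_{m+1}E_{\omega_m}]$ is replaced by its representation from item 1 of Lemma 6.3, and the front becomes $m+1$.
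- *Retreat.* If $m\ge2$ and $|Z_t(0)|$ reaches $0.9a_m$, the front becomes $m-1$.

Neither rule changes the function $Z_t$. Only finitely many moves occur in bounded time, because advances last at least $\kappa_l$ and retreats cannot outnumber them.

Steps 1 to 3 are proven together by induction over the moves. The hypothesis is that every completed advance from $m$ has added mass at most $\sigma_m^{-100}$, and that the front has entered each value $m\ge2$ with $|Z_t(0)|\le0.75a_m$. Entries by retreat satisfy the latter automatically.

*Step 1: The sites below the front stay empty.* While the front is $m\ge2$, (17) gives $|e|<a_m$, so $h_j=0$ for $j<m$. For $i<m$, (17) then implies

$$\sum_{j>i}a_j(\mu_jc_j+q_j)=-\sum_{j\le i}a_j\mu_jc_j.$$

By (15), $c_1,\dots,c_{m-1}$ obey a homogeneous linear system and remain zero. Consequently $Z_t(0)=a_{m+1}(\xi+v_m)$, and also $Z_t(0)=a_mv_{m-1}$ if $m\ge2$.

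For $m<l$, put $\bar e=e/a_{m+1}$. The same computation at $i=m$ gives

$$\dot c_m=-\xi+(\epsilon_m^{-1}-1)h_m,\qquad(\epsilon_m^{-1}-1)|h_m|\le(|\bar e|-1)_+,\qquad|\bar e-\xi-v_m|\le0.01.\tag{18}$$

The middle relation is an equality for $|e|\le a_m$. If $m=1$ and $|e|>1$, its left side equals $|\bar e|-|e|$.

*Step 2: A priori bounds.* Advances from the same $m$ end at least $\kappa_m$ apart. They add mass on sites $i\ge j$ only if $\sigma_m^3\ge\sigma_j$, and in that case $\sigma_m^{-30}\le1/\mu_j\le\vartheta_j$. By (T1),

$$\sum_{i\ge j}|c_i(t)|\le43\theta\,S_j(t-142\theta)+1.02\vartheta_j+\sum_{m:\,\sigma_m^3\ge\sigma_j}\sigma_m^{-100}\Big(1+\frac{\vartheta_j}{\kappa_m}\Big).$$

The last sum is at most $\vartheta_j/2$. Hence

$$\sum_{i\ge j}|c_i(t)|\le3\vartheta_j\qquad(t\ge185\theta),\tag{19}$$

and in particular $M\le6\theta\le1$.

Now (15) gives $|\dot c_j|\le4\sigma_{j+1}^{10}$. The numbers $a_j\mu_j\sigma_{j+1}^{10}$ at least halve from each $j$ to the next. Between changes of representation, therefore,

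$$|\dot v_m|\le8\mu_{m+1}\sigma_{m+2}^{10}\le8\sigma_m^{23.1}\le\sigma_m^{24}.\tag{20}$$

*Step 3: Advances.* Let $\xi_0,v_0$ be the values of $\xi,v_m$ at the start of an advance. By (20), $v_m$ changes by less than $0.05$ during it. As long as $|\xi+v_m|\le0.9$, (18) gives $\dot\xi=-\omega_m\xi$. Then $\xi+v_0$ is a convex combination of $\xi_0+v_0$ and $v_0$. It follows that $|\xi+v_m|\le0.75$ throughout the advance.

At its end, $|c_m|\le1.4\exp(-\sigma_m^4)$. By Lemma 6.3, the added mass is at most $\sigma_m^{-100}$. This closes the induction.

*Step 4: Decrease of mass.* Let $m<l$. The properties of the $h_j$ give

$$\sum_{m<j\le\infty}\Big(1-\frac{a_j}{a_{m+1}}\Big)|h_j|\le(1-|\bar e|)_+.$$

Combining this with (T2) and (18) yields, in integrated form,

$$\dot M\le-|\xi|-|v_m|+\big||\xi+v_m|-1\big|+0.03.$$

If $|\xi+v_m|\ge1$, the right side is at most $-0.97$. Otherwise it is at most $1.03-2\max\{|v_m|,|\xi+v_m|\}$. Thus $\dot M\le-1/3$ outside advances, and $\dot M\le1.03$ during them.

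Consider an interval $[t_1,t]$ on which the front is below $l$, and which begins at $185\theta$ or at a retreat from $l$. Let $W$ be the sum of the durations of the advances started in it. Including the added mass,

$$M(t)\le M(t_1)-\tfrac13(t-t_1)+3W.$$

*Step 5: Counting advances.* During a stay of the front at $m+1$ that ends in a retreat, $|v_m|$ rises from at most $0.75$ to $0.9$. By (20), the stay lasts at least $0.15\sigma_m^{-24}\ge100\kappa_m$. These stays are disjoint, and any two advances from $m$ are separated by one of them.

Charge each advance from $m$ to the last such stay before it in $[t_1,t]$, if there is one. Then

$$W\le\kappa+(t-t_1)/100,$$

where $\kappa$ is the total duration of the uncharged advances. If $t_1=185\theta$, only the first advance from each $m$ is uncharged, so $\kappa\le\sum_m\kappa_m\le\theta$. If $t_1$ is a retreat from $l$, only one advance, from $l-1$, can be uncharged, so $\kappa\le\kappa_{l-1}\le\vartheta_l$. In both cases,

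$$0\le M(t)\le M(t_1)+3\kappa-0.3(t-t_1).\tag{21}$$

The first case shows that the front reaches $l$ by the time $185\theta+9\theta/0.3=215\theta$. Whenever the front is at $l$, (19) gives $M\le3\vartheta_l$. The second case of (21) then gives $M\le6\vartheta_l$ at all later times.

Finally, whenever the front is at $m_0$ after having reached $l$,

$$|Z_t(0)|\le6a_{m_0}\mu_{m_0}\vartheta_l<0.9a_{m_0}.$$

It therefore never retreats from $m_0$ again. ∎

### 7.3 Proof of Proposition 4.4

The flow into site $j<l$ caused by the emission $\delta_l$ is $(1-\epsilon_j)\delta_{j+1}$. The coefficients of $X_t^\eta$ are therefore

$$c_j^\eta=\frac{1-\epsilon_j}{\mu_j}E_{\mu_j}*\delta_{j+1}=\frac{1-\epsilon_j}{\mu_j}E_{\omega_j}*\delta_j,\qquad|c_j^\eta|\le\frac{2^{j-1}\bar N}{a_j\mu_j}.\tag{22}$$

Apply Lemma 6.2 and Proposition 7.3 to $X_t=Z_t-X_t^\eta$. For $t\ge215\theta$,

$$|X_t^{(i)}(0)|\le6\vartheta_l\sup_{j\ge m}a_j\sigma_j^{41(i+1)}+a_l\sigma_l^{41(i+1)}.$$

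By (6), this is at most a constant times $a_m^{1-\varepsilon}$. Since also $N\le a_l$, the claim follows from (13). ∎

### 7.4 Proof of Proposition 4.1

Suppose that $|\dot f(T)|\le C\max_{[0,T]}|f|$ on the vector space $\bigcup_n\ker P_n(D)\subset\mathcal F_0$. By the Hahn–Banach theorem, $f\mapsto\dot f(T)$ is represented on this space by a finite measure $\mathfrak m$ on $[0,T]$. The function

$$\frac1{1+s}\Big(\int\mathrm e^{-st}\,\mathrm d\mathfrak m(t)+s\,\mathrm e^{-sT}\Big)$$

is then bounded and analytic in the right half-plane, and it vanishes at every positive $\lambda_k$, counting multiplicity. If (4) fails, these zeros violate the Blaschke condition, so the function is identically zero. This is impossible, because on the imaginary axis the integral is bounded and $s\mathrm e^{-sT}$ is not.

Hence there are $f\in\mathcal F_0$ with $|f|\le N$ on $[0,T]$ and arbitrarily large $\dot f(T)$. Both $f$ and $-f$ are compatible with the measurement $u=0$ on $[0,T]$, so $\mathcal E_1(N)\ge|\dot f(T)|$. ∎

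## 8 Conclusions and Outlook

For signal classes defined by an infinite-order operator with real zeros tending to $-\infty$, the Müntz condition decides whether robust exact differentiation in fixed time is possible. When it holds, a memoryless, time-invariant output injection suffices, and an explicit sum over the rates bounds the convergence time. This gives one differentiator for all derivatives of a signal with known derivative bounds, and an exact observer for a heat equation with unknown bounded boundary flux.

Smaller gains, finite-dimensional approximations, complex zeros, and uniqueness of solutions are left open.

## 9 Proofs

### 9.1 Proof of Lemma 6.1

Put $x_{n+1}=\prod_{k\le n}(1+D/\bar\lambda_k)\,\bar d$ on $\mathbb R_{>0}$. For large $n$, this equals $A^{-1}P_n(D)d$. Integrating $\dot x_k=\bar\lambda_k(x_{k+1}-x_k)$ repeatedly gives

$$\bar d(t)=\sum_{k\le n}\frac{x_k(t_0)}{\bar\lambda_k}[K_k](t-t_0)+\int_{t_0}^t[K_n](t-t')x_{n+1}(t')\,\mathrm dt'.$$

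By (1), the $x_k(t_0)$ are bounded, so $p_k=x_k(t_0)/\bar\lambda_k$ is absolutely summable. Also by (1), a subsequence of $x_{n+1}$ converges weak\* on all compact subsets of $[t_0,\infty)$ to some $w$ with $|w|\le L$.

Now $[K_n]$ is the convolution of $[E_\Lambda]$ with weakly convergent probability measures. Hence $0\le[K_n]\le\Lambda$ and $[K_n]\to[\rho_\infty]$ in $L^1$. Passing to the limit proves the claim. ∎

### 9.2 Proof of Lemma 6.2

The ratio of $a_{j+1}\mu_{j+1}$ to $a_j\mu_j$ is $\mu_{j+1}/\omega_j<1$. From $\rho_{j+1}=\epsilon_j\rho_j+(1-\epsilon_j)\beta_j$ one obtains

$$\frac{[\rho_j]}{a_j}=\sum_{p<j}(\epsilon_p^{-1}-1)\frac{[\beta_p]}{a_p},\qquad[\beta_j]'=\mu_j([\rho_j]-[\beta_j]).$$

Since $j\le\sigma_j$, $\mu_j\le\sigma_j^{10}$ and $\epsilon_p^{-1}\le\sigma_j^{30}$, induction on $i$ gives the bound at zero. It also gives $|[\rho_j]^{(i)}(0)|\le a_j\sigma_j^{41(i+2)}$. Both bounds tend to zero as $j\to\infty$, by (6).

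By the Markov property, every shift of $[\beta_j]$ or $[\rho_j]$, $j<\infty$, is a finite combination of the $[\beta_p]$ of mass at most one. The bounds at zero thus give uniform bounds on $\mathbb R_{\ge0}$. The exit time laws converge weakly, so the Arzelà–Ascoli theorem gives $[\rho_j]\to[\rho_\infty]$ in $C^\infty$. The last assertion follows. ∎

### 9.3 Proof of Lemma 6.3

*Item 1.* Write $\sigma=\sigma_i$ and $\omega=\omega_i$. If $\sigma_j=\sigma^3$, then $\mu_j=\omega$ and $\rho_jE_\omega=\beta_j$. Otherwise, use the identity

$$\rho_jE_\omega=(1-c)\beta_j+c\,\rho_{j+1}E_\omega,\qquad c=\frac{1-\omega/\mu_j}{1-\omega/\omega_j},$$

which is verified by dividing by $\beta_jE_\omega$. Since $|c|\le\omega(\sigma+1)$, each use multiplies the mass bound by at most $1+2|c|\le\sigma^{32}$. At most $\sigma^3$ uses are needed, and $32\sigma^3\ln\sigma\le\sigma^4/4$ for $\sigma\ge1000$.

*Item 2.* Choose $j$ with $k_j=k$. By (6), $K_k=\rho_jH$, where

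$$H=\prod_{i\in I_j}E_{\omega_i}=\sum_{i\in I_j}A_iE_{\omega_i},\qquad A_i=\prod_{p\in I_j\setminus\{i\}}(1-\omega_i/\omega_p)^{-1}.$$

Each of the at most $\sigma_i$ factors with $p<i$ has modulus at most $\sigma_i$. The product of those with $p>i$ is at most

$$\prod_{n>\sigma_i}(1-\sigma_i^2/n^2)^{-1}=\binom{2\sigma_i}{\sigma_i}.$$

Thus $|A_i|\le(4\sigma_i)^{\sigma_i}$. Splitting the convolution at time $\theta$ gives

$$[K_k](\theta+\cdot)=\int_0^\theta[H](t')[\rho_j](\theta-t'+\cdot)\,\mathrm dt'+\sum_{i\in I_j}A_i\mathrm e^{-\omega_i\theta}[\rho_jE_{\omega_i}].$$

The integral has mass at most one, because $[H]$ is a probability density. So does the sum, by item 1 and $\omega_i\theta\ge\sigma_i^{29}$. ∎

### 9.4 Proof of Lemma 7.1

For a nonnegative combination of the $[K_k^\alpha]$, the weighted coefficient sum equals its Laplace transform at $-\alpha/2$.

*Item 1.* Only $[K_1^\alpha]=[E_\alpha]$ is nonzero at the origin. It has value $\alpha$ there and weight $2$. The shift of $[K_k^\alpha]$ by $\tau$ is a nonnegative combination of $[K_1^\alpha],\dots,[K_k^\alpha]$, and its transform at $-\alpha/2$ is at most $\mathrm e^{-\alpha\tau/2}K_k^\alpha(-\alpha/2)$.

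*Item 2.* One has

$$G_{\alpha'}/G_\alpha=\prod_{\bar\lambda_k<\alpha}(1-x_kE_\alpha),\qquad x_k=1-\max\{\bar\lambda_k,\alpha'\}/\alpha.$$

Every power $E_\alpha^i$, $i\ge1$, that occurs in the expansion equals $K_i^\alpha$ and has weight $2^i$. The norm is therefore at most

$$\prod_k(1+2x_k)-1\le\prod_k(1-x_k)^{-2}-1=(r/r')^{1/8}-1\le\frac r{8r'}.$$

*Item 3.* By composition, it suffices to treat the case where no $\bar\lambda_k$ lies in $(\alpha',\alpha)$. Let $n=\#\{k:\bar\lambda_k\le\alpha'\}$ and $g=\alpha/\alpha'$. Then

$$K_k^\alpha\,G_\alpha/G_{\alpha'}=g^{\min\{k,n\}}K_k^{\alpha'}\big(1+(g-1)E_{\alpha'}\big)^{(n-k)_+}.\tag{23}$$

This is a nonnegative combination of the $K_i^{\alpha'}$. Its value at $-\alpha'/2$ is at most $K_k^\alpha(-\alpha/2)(2g-1)^n$, and $(2g-1)^n\le g^{2n}=(r/r')^{1/8}$.

*Item 4.* Formula (23) also holds with $\alpha$ and $\alpha'$ interchanged. Its coefficients then have absolute sum at most $(2-1/g)^n\le g^n$. By composition from $\Lambda$ to $\alpha$, the coefficients of $K_k/G_\alpha$ have absolute sum at most $G_\alpha(0)\le r$. Finally, all weights satisfy

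$$K_k^\alpha(-\alpha/2)\le\exp\Big(\alpha\sum_i\frac1{\max\{\bar\lambda_i,\alpha\}}\Big)=\mathrm e^{o(\alpha)}.\qquad∎$$

### 9.5 Proof of Lemma 4.3

Oddness and continuity hold by construction. By (6), the denominator of $\chi\Psi_e$ divides some $P_n$ for $e\ne0$. Item 3 of Definition 3.1 follows from Lemma 6.2 and $[\chi\Psi_e]=e[\chi]+\chi*[\Psi_e]$.

For existence, replace $\Psi_e$ by $e\rho_n/a_n$ for $|e|\le a_n$. Equation (11) then has a locally Lipschitz nonlinearity, and its solution $e_n$ continues as long as it is bounded. On a fixed bounded time interval, it can be written as

$$e_n(t)+\int_0^te_n(t')[G_{\alpha(|e_n(t')|)}](t-t')\,\mathrm dt'=g_n(t),$$

where $|g_n|\le C$ independently of $n$, by Lemma 6.2.

Let $r$ be the supremum of $|e_n|$ over a compact initial interval of existence, and suppose that $r\ge b$. Apply $G_\alpha^{-1}$ with $\alpha=\alpha(r)$. By items 1 and 2 of Lemma 7.1, the resulting integrand is at most $\frac{\alpha r}{16}\mathrm e^{-\alpha(t-t')/2}$ in modulus. Also, $\|G_\alpha^{-1}\|_1\le G_\alpha(0)$. Hence

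$$r\le r/8+C(r/b)^{1/16}.$$

The $e_n$ are therefore global and locally uniformly bounded.

The functions $e_n-\bar d-\bar\eta$ are locally equi-Lipschitz, so a subsequence of $e_n$ converges locally uniformly to some $e$. Where $e(t)\ne0$, the kernels converge to $[\Psi_{e(t)}]$. Where $e(t)=0$, Lemma 6.2 shows that they equal $h^{(n)}(t)[\rho_\infty]+o(1)$ with $|h^{(n)}|\le1$. A weak\* limit of the $h^{(n)}$ and dominated convergence give (11). ∎

### 9.6 Proof of Theorem 5.2

Here $P_n\to P=\sqrt s\sinh\sqrt s$ and $\chi\rho_\infty=A/P$. The output is

$$f=\sum_kz_k\mathrm e^{-\lambda_kt}+P^{-1}*\psi,$$

where the $z_k$ are the bounded cosine coefficients of the initial profile. Since $|P_n(-\lambda_k)|\le P(\lambda_k)=\mathrm e^{O(k)}$, the image of the series under $P_n(D)$ tends to zero locally uniformly on $\mathbb R_{>0}$. The image of the second term is $\big(\prod_{k>n}E_{\lambda_k}\big)*\psi$, which is bounded by $L$ and tends weak\* to $\psi$. Hence $f\in\mathcal F_L$, and $w=\psi/A$ on $[t_0,\infty)$ in Lemma 6.1.

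Let $Y_t(\tau)$ be the output, after a time $\tau$, of the unforced rod started from $\hat z(t,\cdot)$. The same argument gives $Y_0\in\mathcal F_0$. By Duhamel's formula, (10) yields (3), and every solution of (3) defines a mild solution of (10). Existence thus follows from Lemma 4.3.

Let $\tilde z_k(t)$ be the cosine coefficients of $z-\hat z$. The terms in (12) that contain the future flux cancel, leaving

$$\sum_k\tilde z_k(t)\mathrm e^{-\lambda_k\tau}=\big(\chi*(X_t+\zeta_t)\big)(\tau).\tag{24}$$

The function $\chi*\zeta_t$ contains only the finitely many modes with $\lambda_k<\Lambda$, with coefficients of size $O(N)$.

By (6),

$$\frac{\beta_j}{\rho_\infty}=\prod_{k'>k_{j+1}}\Big(1+\frac s{\bar\lambda_{k'}}\Big)\prod_{i\in I_{j+1}\setminus\{j\}}\Big(1+\frac s{\omega_i}\Big).$$

At $s=-\lambda_k$, this vanishes if $k>k_{j+1}$ and $\lambda_k\ge\Lambda$. In all other cases, $\lambda_k$ does not exceed any of the listed rates, so the value lies in $[0,1]$. The residues of $1/P$ have modulus at most $2$. Every modal coefficient of $[\chi\beta_j]$ is therefore at most $2A$ in modulus.

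Let $l$ satisfy the noise condition in (9). By (22), $X_t^\eta$ has mass at most

$$\frac{a_l}{a_{l-1}\mu_{l-1}}=\frac1{\omega_{l-1}}\le\vartheta_l.$$

With Proposition 7.3, $X_t$ has mass at most $7\vartheta_l$ for $t\ge T$. Comparing coefficients in the absolutely convergent series (24) gives

$$\sup_k|\tilde z_k(t)|\le C(\vartheta_l+N).$$

For $N=0$, let $l\to\infty$. For $N>0$, the chosen schedule has $\sigma_j=O(j)$, so $\vartheta_l=O(1/l)$ and $\ln(1/a_l)=O(l\ln l)$. One may thus take $l$ proportional to $\ln(1/N)/\ln\ln(1/N)$. ∎
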